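# A Threshold for Non-Local Gradient Sampling on Rastrigin-Type Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how accurately $k$ exact gradients, without function values, can locate the minimizer of a quadratic on $\mathbb R^n$ with Hessian $\succeq I$ that is disturbed by an arbitrary finite number of cosines. The frequencies $s$ of the disturbance satisfy $\|s\|\ge\lambda$, and its mean square gradient, weighted by $e^{\|s\|/\Lambda}$, is at most $M^2$. For $\kappa=\Lambda/\lambda\ge1$ and $3n\le k\le e^n$, the minimax mean squared error is
$$\frac{M^2}{k}\min\Big\{1,\frac{\kappa^2n^3}{k^2}\Big\}$$
up to a factor $O(\log^4k)$ in either direction. Hence, up to logarithms, mirrored Gaussian sampling is optimal among all adaptive gradient methods until $k\approx\kappa n^{3/2}$. Beyond this threshold, an explicit sampling design is polynomially better and is again optimal up to logarithms.

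## 1 Introduction

This work studies the objective $f=r+g$, where $r$ is a strongly convex quadratic and $g$ is a sum of cosines that may create many local minima. Müller [1] proposes to fit a quadratic to widely spread gradients of $f$ by least squares and to search towards its minimizer. The sampling measure is an input of his algorithm. His experiments use Gaussian samples, and he names better sampling as a subject for further research. The question treated here is how much any other way of sampling gradients can gain.

The Hessian of $r$ can be read off from $n+1$ widely spaced gradients. The difficulty lies in the linear term, for which Gaussian sampling has a squared error of order $1/k$. This would be optimal if $\nabla g$ were independent noise. However, $\nabla g$ is a gradient field, so its integral along a segment depends only on the two endpoints.

Algorithm 1 exploits this. Along a random direction, frequencies shrink by a factor of about $\sqrt n$. Thus $k/n$ gradients suffice to integrate over a segment of length $T\approx k/(\sqrt n\Lambda)$. Two Gaussian clouds estimate the values of $g$ at its ends with an error of about $M\sqrt{n/k}/\lambda$. Dividing by $T$ and summing the squares over $n$ directions gives $M^2\kappa^2n^3/k^3$.

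The main result is a lower bound: in the stated range of $k$, no gradient method beats the better of these two designs by more than logarithmic factors.

> **Algorithm 1** Dumbbell sampling for the linear term $b=\nabla r(0)$
>
> **Input:** gradient $\nabla f$; sample size $N\ge3$; frequency scales $\lambda,\Lambda$; scaling $\sigma$.
>
> **Output:** an estimate $\hat b$ from at most $6nN$ non-adaptive gradients.
>
> **Initialize:** $D(x):=\frac12(\nabla f(x)+\nabla f(-x))$; $T:=N\sqrt n/(11\Lambda\log^{3/2}N)$; the $N$ Gauss–Legendre nodes $t_\ell$ and weights $q_\ell$ on $[0,1]$.
>
> 1. `sample` independently $\xi\sim\mathcal N(0,\sigma^2I)$, a uniformly random orthonormal basis $u_1,\dots,u_n$, and $Z_\ell\sim\mathcal N(0,\lambda^{-2}\log(N)I)$, $U_\ell\sim\mathrm{Unif}[0,1]$ for $\ell\le N$
> 2. `compute` $B_j:=\sum_\ell q_\ell\langle u_j,D(\xi+t_\ell Tu_j)\rangle$ for $j\le n$
> 3. `compute` $E_j:=\frac1{NT}\sum_\ell\langle Z_\ell,\,D(\xi+Tu_j+U_\ell Z_\ell)-D(\xi+U_\ell Z_\ell)\rangle$ for $j\le n$
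> 4. **return** $\hat b:=\sum_j(B_j+E_j)u_j$

**Related Work.** The consistency theorem and the residual bound of [1] concern infinite sampling. Directional Gaussian smoothing applies quadrature along $n$ orthogonal lines. It is analyzed for oscillating disturbances in [2], using function values and assumptions on the cross-sections along those lines. Adversarial gradient errors, which impose an error floor, are studied in [3].

In one dimension, the rate $N^{-3}$ is classical for the mean of a stationary sequence whose spectral density has a double zero at the origin [4, 5]. Recovering function increments from gradients by quadrature or random sampling is also known [6, 7]. I know of no earlier source for the threshold $\kappa n^{3/2}$ or for a matching lower bound.

Lemma 2.1 adapts Vybíral's variant of the Schur product theorem [8], see also [9], to derivatives. Its use for quadrature lower bounds is surveyed in [10]. Further borrowed tools are Turán's inequality [11], the treatment of adaptivity under Gaussian priors [12], random Fourier features [13], McShane's extension formula [14], and the classical inversion of Gaussian smoothing by imaginary shifts.

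**Outline.** The minimax error is stated in Theorem 2.1, and both sampling designs are analyzed in Theorem 2.2. Theorem 2.3 gives an inequality for arbitrary configurations of $k$ points. Section 2.3 turns it into hard objectives for adaptive methods. Section 3 discusses limitations and open questions.

## 2 Analysis

Throughout, $n\ge2$, $3n\le k\le e^n$ and $L:=\log k$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Assumption 2.1** (Rastrigin model with a bandwidth). Fix $M>0$ and $0<\lambda\le\Lambda$, and set $\kappa:=\Lambda/\lambda$. The class $\mathcal F_{m,\varepsilon}$ consists of all $f=r+g$, where

- $r(x)=\frac12\langle x,Hx\rangle+\langle b,x\rangle$ with symmetric $H\succeq I$ and minimizer $x^*=-H^{-1}b$,
- $g(x)=\sum_j a_j\cos(\langle s_j,x\rangle+\psi_j)$ has at most $m$ terms, with $\|s_j\|\ge\lambda$ and $\|s_j\pm s_\ell\|\ge\varepsilon$ for $j\ne\ell$, and
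- the *energy* $\frac12\sum_ja_j^2\|s_j\|^2e^{\|s_j\|/\Lambda}$ is at most $M^2$.

This is the model of [1, Theorem 2.3] with quantified frequencies. Without the exponential weight, the energy is the large-scale limit of the residual bounded there. If all $\|s_j\|\le\Lambda$, the weight costs at most a factor $e$.

A *method* is a measurable, possibly randomized procedure that evaluates $\nabla f$ exactly at $k$ adaptively chosen points and returns $\hat x\in\mathbb R^n$. It knows all parameters of the class. Define
$$R_k:=\sup_{m\in\mathbb N,\,\varepsilon>0}\ \inf_{\text{methods}}\ \sup_{f\in\mathcal F_{m,\varepsilon}}\mathbb E\|\hat x-x^*\|^2 .$$

**Theorem 2.1** (Minimax error). *For $3n\le k\le e^n$, one has*
$$\frac{cM^2}{kL^4}\min\Big\{1,\frac{\kappa^2n^3}{k^2}\Big\}\ \le\ R_k\ \le\ \frac{CM^2}{k}\min\Big\{1,\frac{\kappa^2n^3L^4}{k^2}\Big\}.$$
*For every $\eta>0$, the lower bound still holds under the promise that $H=I$ and that all global minimizers of $f$ lie within distance $\eta$ of $x^*$.*

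**Remark 1.**

i. Under the promise with sufficiently small $\eta$, both bounds also hold for locating a global minimizer of $f$ itself.

ii. The restriction to gradients is essential. Since $|g|\le\sqrt{2m}M/\lambda$, the quotients $(f(te_j)-f(-te_j))/2t$ tend to the coordinates of $b$ as $t\to\infty$, uniformly on $\mathcal F_{m,\varepsilon}$. The theorem therefore concerns the gradient-based model of [1], and not its line search.

### 2.1 Two sampling designs

For $u$ uniform on the unit sphere of $\mathbb R^d$ and $s\in\mathbb R^d$, the following standard estimates will be used:
$$\mathbb P(|\langle u,s\rangle|>t\|s\|)\le2e^{-dt^2/2},\qquad\mathbb E\langle u,s\rangle^4\le3\|s\|^4/d^2. \tag{1}$$

For a sample centered at the origin, the linear coefficient of the least-squares quadratic is the average gradient [1, Theorem 2.1]. For the mirrored sample $\pm\xi_1,\dots,\pm\xi_N$ with independent $\xi_\ell\sim\mathcal N(0,\sigma^2I)$, it equals $\bar b:=\frac1N\sum_\ell D(\xi_\ell)$.

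**Theorem 2.2** (Upper bounds). *Let $f\in\mathcal F_{m,\varepsilon}$, and let $\sigma$ be sufficiently large in terms of $m,\varepsilon,\lambda,N$.*

*(a) One has $\mathbb E\|\bar b-b\|^2\le3M^2/N$. For every $\sigma$, some $f$ in the class gives at least $M^2/(eN)$.*

*(b) Algorithm 1 satisfies $\mathbb E\|\hat b-b\|^2\le CM^2\kappa^2N^{-3}\log^4N$.*

*(c) For any estimate $\hat b$ and any $t>0$, another $n+1$ gradients yield $\hat x$ with $\|\hat x-x^*\|\le\|\hat b-b\|+t$.*

*Proof. i. Reduction to one frequency.* One has $D(x)=b+\sum_j\alpha_js_j\cos\langle s_j,x\rangle$ with $\alpha_j:=-a_j\sin\psi_j$. The frequencies $\pm s_j$ are $\min\{\varepsilon,\lambda\}$-separated. The Gram matrix of the variables $e^{\pm\mathrm i\langle s_j,\xi\rangle}$ thus has norm at most $1+2me^{-\sigma^2\min\{\varepsilon,\lambda\}^2/2}\le2$. Hence, for any vectors $\Gamma(s_j)\in\mathbb C^n$,
$$\mathbb E_\xi\Big\|\sum_j\alpha_j\operatorname{Re}\big(e^{\mathrm i\langle s_j,\xi\rangle}\Gamma(s_j)\big)\Big\|^2\le\sum_ja_j^2\|\Gamma(s_j)\|^2. \tag{2}$$

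*ii. Gaussian sampling.* By (2) with $\Gamma(s)=s$, the variance of $\bar b$ is at most $2M^2/N$. Its bias has norm at most $\sqrt{2m}Me^{-\sigma^2\lambda^2/2}\le M/\sqrt N$. For the converse, take a single sine of energy $M^2$ with $\|s\|=\lambda$, and use $\mathbb E\cos^2\langle s,\xi\rangle\ge1/2$.

*iii. Dumbbell sampling.* Algorithm 1 is linear in $D$ and exact for constant $D$. Its error has the form in (2), where, for a basis vector $u$ and $\omega:=\langle u,s\rangle$,
$$\langle u,\Gamma(s)\rangle=\omega\,\mathrm{err}(\omega T)+\frac{e^{\mathrm i\omega T}-1}{\mathrm iT}\,Y,$$
$$\mathrm{err}(z):=\sum_\ell q_\ell e^{\mathrm izt_\ell}-\int_0^1e^{\mathrm izt}\,dt,\qquad Y:=1+\frac1N\sum_\ell\mathrm i\langle s,Z_\ell\rangle e^{\mathrm iU_\ell\langle s,Z_\ell\rangle}.$$
Integration over $U_\ell$ gives $\mathbb EY=\mathbb Ee^{\mathrm i\langle s,Z_1\rangle}\in(0,N^{-1/2}]$. Adding the variance,
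$$\mathbb E|Y|^2\le2\|s\|^2\log(N)/(\lambda^2N).$$
The second summand therefore contributes at most $C\kappa^2N^{-3}\log^4(N)\|s\|^2$ to $\mathbb E\|\Gamma(s)\|^2$.

The quadrature has positive weights and is exact up to degree $2N-1$. So $|\mathrm{err}|\le2$, and Taylor expansion about $t=1/2$ gives $|\mathrm{err}(z)|\le2(N/2)^{2N}/(2N)!\le2^{1-N}$ for $|z|\le N$. It follows that
$$n\,\mathbb E\big[\omega^2|\mathrm{err}(\omega T)|^2\big]\le CN^{-3}\|s\|^2e^{\|s\|/\Lambda}.$$
Indeed, for $\|s\|\ge3\Lambda\log N$ the bound $|\mathrm{err}|\le2$ suffices. Otherwise (1) gives $\mathbb P(|\omega|T>N)\le2N^{-6}$, and Cauchy–Schwarz with the fourth moment in (1) controls this event. Now (2) yields (b).

*iv. The Hessian.* Since $\|\nabla g\|\le\sqrt{2m}M$, the matrix $\hat H$ with columns $(\nabla f(t'e_j)-\nabla f(0))/t'$ tends to $H$ uniformly as $t'\to\infty$. Once $\|\hat H-H\|\le1/2$, the point $\hat x:=-\hat H^{-1}\hat b$ satisfies
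$$\|\hat x-x^*\|\le\|H\hat x+b\|\le\|\hat b-b\|+2\|\hat H-H\|\,\|\hat b\|.$$
Choose $t'$ after computing $\hat b$. ∎

As $k-n-1\ge k/2$, the upper bound of Theorem 2.1 follows with $N=\lfloor k/4\rfloor$ in (a) and $N=\lfloor k/(12n)\rfloor$ in (b). For $k<36n$, part (a) alone suffices.

### 2.2 An inequality for arbitrary sample points

Fix $X=(x_1,\dots,x_k)$. For weights $w=(w_1,\dots,w_k)\in(\mathbb R^n)^k$, define
$$\nu(h):=\sum_j\langle w_j,\nabla h(x_j)\rangle,\qquad G(s):=\nu(e^{\mathrm i\langle s,\cdot\rangle}),\qquad\bar w:=\sum_jw_j,$$
where $\langle\cdot,\cdot\rangle$ is extended bilinearly. Thus $\bar w$ is the response of $\nu$ to a linear term, and $G$ is its response to a wave. The aim is to bound $\bar w$ by $G$ in half of all directions. The points may be arbitrarily close together, so this also covers methods that extract higher derivatives.

Let $\gamma_\tau$ be the density of $\mathcal N(0,\tau^2I)$, and let $\mu_\tau:=\mathcal N(0,I/(2\tau^2))$.

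**Lemma 2.1** (Smoothed test functions). *If $\tau\lambda\le\sqrt n/30$, then every bounded measurable $d:\mathbb R^n\to\mathbb C$ satisfies*
$$|\nu(d*\gamma_\tau)|^2\le4k\|d\|_\infty^2\int_{\|s\|\ge\lambda}|G|^2\,d\mu_\tau .$$

*Proof. i. A rank bound.* Let $\Pi_x$ be the orthogonal projection in $L^2(\mathbb R^n)$ onto the span of $\gamma_\tau(\cdot-x)^{1/2}$, and let $M_d$ be multiplication by $d$. Then
$$\operatorname{tr}(M_d\Pi_x)=(d*\gamma_\tau)(x),\qquad\operatorname{tr}(\Pi_x\Pi_y)=e^{-\|x-y\|^2/4\tau^2}=\int e^{\mathrm i\langle s,x-y\rangle}d\mu_\tau(s).$$
A directional derivative of $\Pi_x$ has rank at most two. So the operator $\nu(x\mapsto\Pi_x)$ has rank at most $2k$, and its squared Hilbert–Schmidt norm is $E:=\int|G|^2d\mu_\tau$. Its trace norm is at most $\sqrt{2kE}$, which gives $|\nu(d*\gamma_\tau)|^2\le2k\|d\|_\infty^2E$.

*ii. Low frequencies.* The choice $d=e^{\mathrm i\langle s,\cdot\rangle}$ gives $|G(s)|^2e^{-\tau^2\|s\|^2}\le2kE$. The density of $\mu_\tau$ is $(\tau^2/\pi)^{n/2}e^{-\tau^2\|s\|^2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Using $k\le e^n$,
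$$\int_{\|s\|<\lambda}|G|^2d\mu_\tau\le2k\Big(\frac{2e\tau^2\lambda^2}{n}\Big)^{n/2}E\le2\Big(\frac{e\sqrt{2e}}{30}\Big)^nE\le\frac E2.\qquad∎$$

The next lemma is the source of the exponent $3/2$. It approximates linear functions on $X$ by lattice-valued Lipschitz functions.

**Lemma 2.2** (Lipschitz rounding). *Let $\delta>0$. There are at least $n/2$ orthonormal vectors $v$, each of which admits $c_1,\dots,c_k\in\delta\mathbb Z$ with*
$$|c_j-c_\ell|\le2\|x_j-x_\ell\|,\qquad0\le\langle v,x_j\rangle-c_j\le A:=\delta\Big(1+\frac{108\,k\sqrt L}{n^{3/2}}\Big).$$

*Proof.* By scaling, let $\delta=1$. Set $q:=\lceil2k/n\rceil\le3k/n$.

*i. The directions.* Call a set of $q$ indices a *crowd* if its points have diameter at most $2q$. A maximal family of disjoint crowds has at most $n/2$ members. Select one point from each member, and let $U$ be the span of these points. Every crowd meets a member, so its points lie within distance $4q$ of a selected point.

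Draw a uniformly random orthonormal basis of $U^\perp$. By (1), with probability at least $1-nk^{-2}>0$, every basis vector $v$ satisfies
$$|\langle v,x_j-x_\ell\rangle|\le\vartheta\|x_j-x_\ell\|\quad\text{for all }j,\ell,\qquad\vartheta:=\min\{1,4\sqrt{L/n}\}.$$
Fix such a basis. Then $|\langle v,x_j\rangle|\le4\vartheta q$ whenever $j$ belongs to a crowd.

*ii. A path metric.* Give the edge $\{j,\ell\}$ the cost $(\|x_j-x_\ell\|-1)_+$, and let $\operatorname{dist}(j,\ell)$ be the least cost of a path. Cut a minimizing simple path into blocks of $q$ edges and a shorter remainder.

A block of cost at least $q$ has Euclidean length at most twice its cost. The remainder has length at most its cost plus $q$. A block of cost below $q$ has length at most $2q$, so all its indices belong to crowds. From the start of the first such block to the end of the last one, $\langle v,\cdot\rangle$ changes by at most $8\vartheta q$. Consequently,
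$$|\langle v,x_j-x_\ell\rangle|\le2\operatorname{dist}(j,\ell)+9\vartheta q .$$

*iii. Rounding.* Set $c_j':=\min_\ell\{\langle v,x_\ell\rangle+2\operatorname{dist}(j,\ell)\}$. Then
$$0\le\langle v,x_j\rangle-c_j'\le9\vartheta q,\qquad|c_j'-c_\ell'|\le2(\|x_j-x_\ell\|-1)_+.$$
Take $c_j:=\lfloor c_j'\rfloor$. If $\|x_j-x_\ell\|\le1$, then $c_j=c_\ell$. Otherwise $|c_j-c_\ell|\le2\|x_j-x_\ell\|-1$. ∎

Since gradients are observed exactly, a test function with exactly the slope $v$ at all sample points is needed. Fix $v$ from Lemma 2.2. Let $\Theta$ consist of $\pm v$ and all vectors $(x_j-x_\ell)/\|x_j-x_\ell\|$ with $x_j\ne x_\ell$, so that $|\Theta|\le k^2$. The seminorm $[y]:=\max_{\theta\in\Theta}\langle\theta,y\rangle$ agrees with the Euclidean norm on differences of sample points. For $Z\sim\mathcal N(0,I)$,
$$\mathbb P([Z]\ge t)\le k^2e^{-t^2/2},\qquad\mathbb E[Z]\le2\sqrt L. \tag{3}$$

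**Lemma 2.3** (A holomorphic sawtooth). *Let $\delta=100\rho L$. There are $u:\mathbb R^n\to[0,A]$ with $|u(y)-u(y')|\le3[y-y']$ and a holomorphic function $h$ on $\mathcal T:=\{z\in\mathbb C^n:[\operatorname{Im}z]<\rho\}$ such that*
$$\nabla h(x_j)=v\ \text{ for all }j,\qquad|h(z)-u(\operatorname{Re}z)|\le11\delta\ \text{ on }\mathcal T.$$

*Proof. i. Extension.* Set $u_j:=\langle v,x_j\rangle-c_j$ and
$$u(y):=\min\big\{A,\ \min_j(u_j+3[y-x_j])\big\}.$$
As $|u_j-u_\ell|\le3[x_j-x_\ell]$, one has $u(x_j)=u_j$. Define
$$\tilde u(z):=-3\rho\log\Big(e^{-A/3\rho}+\sum_j\Big(\sum_{\theta\in\Theta}e^{(u_j+3\langle\theta,z-x_j\rangle)/3\rho}\Big)^{-1}\Big).$$
On $\mathcal T$, every exponential lies in the sector $|\arg|<1$. This sector is closed under sums and reciprocals, and in it the modulus of a sum is at least half the sum of the moduli. So $\tilde u$ is holomorphic on $\mathcal T$, real on $\mathbb R^n$, and
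$$|\operatorname{Im}\tilde u|<3\rho,\qquad|\operatorname{Re}\tilde u(z)-u(\operatorname{Re}z)|\le3\rho\log(2k^2)\le\delta/4 .$$
Thus $\zeta(z):=\langle v,z\rangle-\tilde u(z)$ maps $\mathcal T$ into the strip $|\operatorname{Im}t|<4\rho$. Each $t_j:=\zeta(x_j)$ is real and lies within $\delta/4$ of $\delta\mathbb Z$.

*ii. A staircase.* On this strip, define
$$B(t):=\prod_{j=1}^k\prod_{p\in\mathbb Z}\tanh^2\frac{t-t_j-p\delta}{8\rho}.$$
The product converges locally uniformly, is $\delta$-periodic, is nonnegative on $\mathbb R$, and vanishes at each $t_j$. Also $|B|\le1$, because $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$.

For $t\in[3\delta/8,5\delta/8]$, the bounds $1-\tanh^2x\le4e^{-2|x|}$ and $k\ge6$ give
$$1-B(t)\le8k\sum_{p\ge0}e^{-(\delta/8+p\delta)/4\rho}\le16k^{-2}\le\tfrac12.$$
So the mean $\bar B$ of $B$ over a real period is at least $1/8$. Let $S(t):=\bar B^{-1}\int_0^tB$. The function $t-S(t)$ is $\delta$-periodic, vanishes at $0$, and has derivative bounded by $9$. Hence it is bounded on the strip by $9(\delta+4\rho)\le10\delta$.

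*iii. Composition.* Set $h:=\langle v,\cdot\rangle-S\circ\zeta=\tilde u+(\zeta-S\circ\zeta)$. The first expression and $S'(t_j)=0$ give $\nabla h(x_j)=v$. The second gives the approximation bound. ∎

**Theorem 2.3** (Linear response and wave response). *Let $\Lambda=\sqrt n/30$ and $\kappa\le k$. There is a finite measure $\mu$ on $\{\|s\|\ge\lambda\}$, with positive density and $\int\|s\|^2e^{\|s\|/\Lambda}d\mu\le Cn$, such that the following hold for every $X$.*

*(a) There are at least $n/2$ orthonormal vectors $v$ such that, for all $w$,*
$$\langle\bar w,v\rangle^2\le J\int|G|^2d\mu,\qquad J:=CkL^4\Big(1+\frac{k^2}{\kappa^2n^3}\Big).$$

*(b) For all $w$ and all $s\in\mathbb R^n$, one has $|G(s)|^2\le K(1+\|s\|)^{2k}\int|G|^2d\mu$, where $K$ is independent of $X,w,s$.*

*Proof. i. The measure.* Let $P:=\lfloor\log_2\kappa\rfloor\le2L$ and $\tau_p:=2^{-p}$ for $p\ge-P$. Lemma 2.1 applies to every $\tau_p$, since $\tau_p\lambda\le\Lambda$. Let $\mu$ be the restriction of $\sum_p\beta_p\mu_{\tau_p}$ to $\{\|s\|\ge\lambda\}$, where
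$$\beta_{-P}:=4^P,\qquad\beta_p:=4^{-p}/L\quad(-P<p\le0),\qquad\beta_p:=e^{-1000\cdot4^p}\quad(p\ge1).$$
For $s=Z/(\sqrt2\tau)$, one has $\|s\|/\Lambda\le\|Z\|^2/(8n)+900/\tau^2$. Hence
$$\int\|s\|^2e^{\|s\|/\Lambda}d\mu_\tau\le n\tau^{-2}e^{900/\tau^2},$$
and summation gives the bound $Cn$.

*ii. Decomposition into scales.* Take $v,u,h$ from Lemmas 2.2 and 2.3 with $\rho:=300\sqrt L$, so that $\delta=CL^{3/2}$ and $\sup|h|\le C\delta k^2$. Extend $h$ by zero outside $\mathcal T$. Set $h_p:=u$ for $p\le0$ and $h_p(y):=\mathbb Eh(y+\mathrm i\tau_pZ)$ for $p\ge1$. Define
$$d_{-P}:=u,\qquad d_p:=h_p-h_{p-1}*\gamma_{\sqrt3\tau_p}\quad(p>-P).$$
Since $\tau_{p-1}^2=4\tau_p^2$, the partial sums of $\sum_pd_p*\gamma_{\tau_p}$ telescope to $h_p*\gamma_{\tau_p}$. By dominated convergence, they tend to $h$ pointwise on $\mathbb R^n$.

*iii. Coarse scales.* One has $\|d_{-P}\|_\infty\le A$. By Lemma 2.3 and (3),
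$$\|d_p\|_\infty\le C\tau_p\sqrt L\quad(-P<p\le0),$$
$$\|d_1\|_\infty\le11\delta+A\,\mathbb P([Z]\ge2\rho)+C\sqrt L\le C\delta .$$

*iv. Fine scales.* Let $p\ge2$, $\tau:=\tau_p$ and $V:=\sqrt3(Z'+\mathrm iZ'')$, where $Z',Z''$ are independent copies of $Z$. Then
$$d_p(y)=\mathbb E\big[h(y+\mathrm i\tau Z)-h(y+\mathrm i\tau Z+\tau V)\big].$$
Let $\mathcal E$ be the event that $\tau[Z]<\rho/2$ and $\tau\max_{\theta\in\Theta}|\langle\theta,V\rangle|<\rho/2$. On $\mathcal E$, the map $\omega\mapsto h(y+\mathrm i\tau Z+\omega\tau V)$ is holomorphic near the closed unit disc. Both $\mathcal E$ and the law of $V$ are invariant under $V\mapsto e^{\mathrm i\phi}V$. By the mean value property, $\mathcal E$ contributes zero to $d_p(y)$.

Now (3) and $\mathbb P(|\langle\theta,V\rangle|\ge t)=e^{-t^2/6}$ give
$$\|d_p\|_\infty\le2\sup|h|\cdot\mathbb P(\mathcal E^c)\le C\delta k^4e^{-4^p\rho^2/24}\le C\delta\beta_p .$$

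*v. Summation.* As $\|\nabla(d_p*\gamma_{\tau_p})\|_\infty\le\|d_p\|_\infty/\tau_p$, the series converges in $C^1$. Therefore
$$\begin{aligned}
\langle\bar w,v\rangle^2&=\Big|\sum_p\nu(d_p*\gamma_{\tau_p})\Big|^2&&\text{(by }\nabla h(x_j)=v)\\
&\le4k\sum_p\frac{\|d_p\|_\infty^2}{\beta_p}\int|G|^2d\mu&&\text{(Lemma 2.1, Cauchy–Schwarz)}\\
&\le Ck\Big(\frac{A^2}{\kappa^2}+L^3\Big)\int|G|^2d\mu&&\text{(steps iii and iv).}
\end{aligned}$$
Since $A^2\le CL^3(1+k^2L/n^3)$, this proves (a).

*vi. Growth.* For $\|s\|\le1$, part (b) follows from Lemma 2.1 with $\tau=1$ and $d=e^{\mathrm i\langle s,\cdot\rangle}$. Turán's inequality [11] states that a sum $F(t)=\sum_{j\le k}z_je^{\mathrm i\omega_jt}$ with real $\omega_j$ satisfies
$$\sup_I|F|\le(C|I|/|I'|)^{k-1}\sup_{I'}|F|$$
for intervals $I'\subseteq I$. For $\|s\|>1$, apply it to $F(t)=G(ts/\|s\|)/t$ with $I'=[\frac12,1]$ and $I=[\frac12,\|s\|]$. ∎

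### 2.3 Hard objectives

*Proof of the lower bound in Theorem 2.1.* A random objective is constructed whose law does not depend on the method. It thus suffices to treat deterministic methods. Their queries may be assumed distinct.

*i. Normalization.* If $\kappa>k$, raise $\lambda$ to $\Lambda/k$. This shrinks the class and leaves the claimed bound unchanged. The rescaling $f\mapsto t^2f(\cdot/t)$ preserves $H$, $\kappa$ and $R_k/M^2$, so let $\Lambda=\sqrt n/30$.

Multiply $\mu$ by a constant so that $\int\|s\|^2e^{\|s\|/\Lambda}d\mu=M^2/2$. Define the symmetric matrix $\Sigma_X$ by $w^T\Sigma_Xw=\int|G|^2d\mu$. It is positive definite for distinct points, because distinct exponentials are linearly independent over the polynomials. Theorem 2.3(a) now reads
$$\langle\bar w,v\rangle^2\le\alpha^{-1}w^T\Sigma_Xw,\qquad\alpha:=cM^2/(nJ). \tag{4}$$

*ii. A Gaussian reference experiment.* Let $H=I$ and $b\sim\mathcal N(0,\alpha I)$, so that $x^*=-b$. Record the answers as $y_j:=\nabla f(x_j)-x_j$. Each $y\in\mathbb R^{nk}$ determines the queries $X=X(y)$ and the output $\hat x$. Write $\mathbf b:=(b,\dots,b)$, let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and set
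$$p_0(b,y):=\varphi_{\alpha I}(b)\,\varphi_{\Sigma_{X(y)}}(y-\mathbf b).$$
The second factor is a product of successive Gaussian conditional densities. The $j$-th involves only the points $x_1,\dots,x_j$, which are determined by $y_1,\dots,y_{j-1}$. So $p_0$ is a probability density, under which $\|\Sigma_X^{-1/2}(y-\mathbf b)\|^2$ has the law $\chi^2_{nk}$.

Under $p_0$ and given $y$, the vector $b$ is Gaussian. By (4), its precision matrix $Q$ satisfies $v^TQv\le2/\alpha$, and hence $v^TQ^{-1}v\ge\alpha/2$, for at least $n/2$ orthonormal $v$. Thus $\mathbb E[\|\hat x+b\|^2\mid y]\ge n\alpha/4$.

Every Gaussian vector $Y$ satisfies $\mathbb E\|Y\|^4\le3(\mathbb E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|\hat x+b\|^2\ge n\alpha/40$ with probability at least $0.27$. Further, some query lies within $\eta$ of $x^*$ with probability at most $2k\eta/\sqrt{\pi\alpha}$. Decrease $\eta$ until this is at most $0.01$. The event
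$$\mathcal B:=\Big\{\|\hat x-x^*\|^2\ge\frac{n\alpha}{40},\ \ \|\Sigma_X^{-1/2}(y-\mathbf b)\|^2\le10nk,\ \ \min_j\|x_j-x^*\|>\eta\Big\}$$
then has $p_0$-probability at least $0.27-0.1-0.01=0.16$.

By standardization and continuity, there is $t_0>0$, depending only on $nk$, with the following property. If $\|\Sigma^{-1/2}z\|^2\le10nk$ and
$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\mathrm F}\le t_0,\qquad\|\Sigma^{-1/2}z'\|\le t_0, \tag{5}$$
then the covariance $\hat\Sigma$ is invertible and $\varphi_{\hat\Sigma}(z-z')\ge0.9\,\varphi_\Sigma(z)$.

*iii. Finitely many cosines.* Let $|\mu|$ be the mass of $\mu$. Draw $s_j\sim\mu/|\mu|$ and $\xi_j,\xi_j'\sim\mathcal N(0,1)$ independently, and set
$$g_0(x):=\sqrt{|\mu|/m_0}\,\sum_{j\le m_0}\big(\xi_j\cos\langle s_j,x\rangle+\xi_j'\sin\langle s_j,x\rangle\big).$$
Given the frequencies, the gradients of $g_0$ at a fixed $X$ are centered Gaussian with covariance $\hat\Sigma_X$, where
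$$w^T\hat\Sigma_Xw=\frac{|\mu|}{m_0}\sum_j|G(s_j)|^2.$$
Its mean is $\Sigma_X$. Apply Theorem 2.3(b) to the columns of $\Sigma_X^{-1/2}$. As $\mu$ has all moments, the entries of $\Sigma_X^{-1/2}\hat\Sigma_X\Sigma_X^{-1/2}$ have variance $O(1/m_0)$, uniformly in $X$.

Fix $m_0$ so large that the first condition of (5) holds with probability at least $0.95$ for each fixed $X$. The expected energy of $g_0$ is $M^2/2$, so one may also require its energy to be at most $3M^2/4$ with probability at least $0.995$.

*iv. A well at $x^*$.* Choose $\Delta$ such that $\sup|g_0|\le\Delta/4$ with probability at least $0.995$. Draw independent $s_j'$ from $\mu_\tau$ conditioned on $\|s\|\ge\lambda$, and set
$$W(x):=-\frac{\Delta}{m_1}\sum_{j\le m_1}\cos\langle s_j',x\rangle,\qquad f:=r+g_0+W(\cdot-x^*).$$
The mass $o_\tau:=\mu_\tau(\|s\|<\lambda)$ tends to $0$ as $\tau\to0$, and
$$\mathbb EW(x)=-\frac{\Delta}{1-o_\tau}\Big(e^{-\|x\|^2/4\tau^2}-\int_{\|s\|<\lambda}\cos\langle s,x\rangle\,d\mu_\tau\Big).$$

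Fix $b$ and $X$ with $\min_j\|x_j-x^*\|>\eta$, and let $w^T\Sigma_Xw=1$. By Theorem 2.3(b), the integral contributes $O(o_\tau)$ to $\mathbb E\nu(W(\cdot-x^*))$. The Gaussian term may be multiplied by a fixed smooth function that vanishes for $\|x\|\le\eta/2$ and equals one for $\|x\|\ge\eta$, without changing its contribution. This product tends to zero in the Schwartz space as $\tau\to0$. By Fourier inversion and Theorem 2.3(b), its contribution also tends to zero. For fixed $\tau$, the same growth bound shows that $\nu(W(\cdot-x^*))$ has variance $O(1/m_1)$.

These estimates are uniform in $b,X,w$. Taking $\tau$ small and then $m_1$ large, the vector $z':=(\nabla W(x_j-x^*))_j$ satisfies the second condition of (5) with probability at least $0.95$ for each such $b,X$.

One may also require $|\mathbb EW(x)|\le\Delta/8$ for $\|x\|\ge\eta$. The expected energy of $W$ is $O(1/m_1)$, and the law of large numbers for $W$ holds uniformly on compact sets. So for large $m_1$, with probability at least $0.995$, the energy of $W$ is at most $M^2/4$ and $|W|\le\Delta/4$ on $\{\eta\le\|x\|\le2\sqrt\Delta\}$.

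On these events, $f-r(x^*)$ is at most $-3\Delta/4$ at $x^*$ and at least $-\Delta/2$ wherever $\|x-x^*\|\ge\eta$. For $\|x-x^*\|>2\sqrt\Delta$, this follows from the growth of $r$ and $|W|\le\Delta$. Hence the promise holds.

Finally, choose $\varepsilon>0$ such that all frequencies are separated as in Assumption 2.1 with probability at least $0.995$. Then $f$ belongs to $\mathcal F_{m_0+m_1,\varepsilon}$ and keeps the promise with probability at least $0.98$.

*v. Comparison.* Condition on $b$ and on all frequencies. By successive Gaussian conditioning, $y$ has the density $\varphi_{\hat\Sigma_{X(y)}}(y-\mathbf b-z')$ on the set where $\hat\Sigma_{X(y)}$ is invertible.

For each fixed $(b,y)\in\mathcal B$, the points $X(y)$ are fixed, so (5) holds with probability at least $0.9$ over the frequencies. By Fubini's theorem, the true law of $(b,y)$ dominates $0.81\,p_0$ on $\mathcal B$. Therefore, with probability at least $0.81\cdot0.16-0.02>0.1$, the objective is admissible and $\|\hat x-x^*\|^2\ge n\alpha/40$. The worst-case mean squared error is thus at least
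$$\frac{n\alpha}{400}\ge\frac{cM^2}{kL^4}\min\Big\{1,\frac{\kappa^2n^3}{k^2}\Big\}.\qquad∎$$

## 3 Discussion and Future Work

Theorem 2.1 separates two regimes for the model of Assumption 2.1. Below $k\approx\kappa n^{3/2}$, neither adaptivity nor structured sampling improves the worst-case error of mirrored Gaussian sampling by more than logarithmic factors. This includes the sample size $k=3n$ of one iteration in the benchmarks of [1].

Above the threshold, the fact that the disturbance is a gradient field can be exploited. For bounded $\kappa$ and $k=n^2$, Algorithm 1 lowers the squared error from order $M^2n^{-2}$ to $M^2n^{-3}$, up to logarithms, and no further polynomial gain is possible.

The constants are large and were not optimized. The hard objectives use very many cosines, and their frequencies have exponential tails instead of a strict upper limit. The following questions remain open:

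- Which logarithmic factors in Theorem 2.1 are necessary?
- Does the lower bound persist for exact gradients when all frequencies satisfy $\|s_j\|\le C\Lambda$?
- How many cosines are needed for the threshold to appear?
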